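# Lasso Support Recovery beyond Gaussian Designs: the Sample Complexity is $s^{3/2}+s\log p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples the Lasso needs to select the $s$ relevant variables out of $p$ when the design is random and its covariance is incoherent. For Gaussian designs the answer is of order $s\log p$. For general sub-Gaussian or bounded designs, the known sufficient conditions are superlinear in $s$, and it has been unclear whether this is a defect of the proofs. We show that it is not: over sub-Gaussian designs the sample complexity is $\Theta(s^{3/2}+s\log p)$. The term $s^{3/2}$ is necessary for an isotropic mixture of two centered Gaussians, and also for an isotropic design with bounded entries. We further describe the whole range $n\gtrsim s\log p$. There, sign recovery is decided by the irrepresentable condition for a leverage-weighted covariance matrix, which differs from the population covariance.

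## 1. Introduction

The Lasso is a standard tool for variable selection in genomics, signal processing and the estimation of graphical models. Whether it selects the right variables is decided by an irrepresentable condition on the sample covariance (Fuchs, 2004; Zhao & Yu, 2006; Meinshausen & Bühlmann, 2006). For a random design one would like to impose the condition on the population covariance and ask how many samples are then needed. Wainwright (2009) answered this for Gaussian rows: the threshold is of order $s\log(p-s)$.

That analysis depends on a special property of Gaussian vectors. The residual from regressing an irrelevant variable on the relevant ones is *independent* of them, whereas in general it is only uncorrelated. Without independence, the usual approach transfers incoherence to the sample covariance in a matrix norm, at a cost of $s^2\log p$ or $s^3\log p$ samples (see Ravikumar et al., 2010, for the latter). This approach cannot go below $s^2$, because even for a standard Gaussian design the norm in question is of order $s/\sqrt n$.

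Nearly linear bounds are known for Fourier rows (Candès et al., 2006) and for random signs (Candès & Romberg, 2007). For general bounded features and fixed signs, the best dependence on $s$ that we know of is $s^{3/2}$ times logarithmic factors, obtained by Poon et al. (2019) for continuous dictionaries. We know of no earlier lower bound that is polynomially larger than $s$. So the basic question has remained open: does the Gaussian threshold hold for all well-behaved designs, and if not, what replaces it?

**Contributions.** We answer this question with three results.

1. For every sub-Gaussian or bounded design with incoherent covariance, $O(s^{3/2}+s\log p)$ samples suffice at fixed confidence. The Lasso then makes no false selection and has $\ell_\infty$ error $O(\lambda)$, with no assumption on the sizes or signs of the coefficients.
2. The term $s^{3/2}$ is necessary in both classes, even when the covariance is the identity.
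3. For each sub-Gaussian design and every $n\gtrsim s\log p$, we give a deterministic condition for sign recovery that is necessary and sufficient up to an arbitrary fixed margin.

**Novelties.** Our starting point is an idea of Yang, Zhang, Jin and Zhu (2015), who studied sketched dual problems in classification. They observed that an $\ell_1$ penalty need not dominate the error of a sketched Gram matrix in any matrix norm. It is enough to dominate that error applied to one fixed vector, the unsketched solution, in the $\ell_\infty$ norm. They concluded that the sketched solution has little mass outside the original support. We regard a random design as a sketch of its covariance and ask when this mass is exactly zero. Their fixed-vector term accounts for $s\log p$. We show that the next term has size $s^{3/2}/n$, and we compute it.

Several other ingredients have precedents. Javanmard & Montanari (2013) compared the Lasso with a noiseless version of itself. A bias of order $s/n$ is known in misspecified least squares (e.g., Chang et al., 2023) and in sketching (Dereziński et al., 2021). Our weighted covariance solves an equation of the kind studied by Maronna (1976) and El Karoui (2009). Our martingale interpolation is related to that of Cheng & Montanari (2024), who assume that quadratic forms in a row concentrate. We cannot assume this, since its failure is what produces the term $s^{3/2}$.

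## 2. Preliminaries

Let $X\in\mathbb R^{n\times p}$ have i.i.d. rows $x_1,\dots,x_n$ distributed as $x$. We observe $y=X\beta+\xi$, where $\xi\sim N(0,\sigma^2I)$ is independent of $X$ and $\sigma\ge0$. Let $S$ be the support of $\beta$, with $1\le s=|S|<p$, and let $b=\operatorname{sign}(\beta_S)$. For $\lambda>0$ the Lasso is

$$\min_{\theta\in\mathbb R^p}\ \frac1{2n}\|y-X\theta\|_2^2+\lambda\|\theta\|_1. \tag{1}$$

Write $\Sigma=\mathbb E\,xx^\top$ and $\widehat\Sigma=X^\top X/n$. We assume $\Sigma_{jj}\le1$ for all $j$, and $\kappa:=\lambda_{\min}(\Sigma_{SS})>0$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. We consider two classes of designs.

**Assumption SG.** $\|v^\top x\|_{\psi_2}\le K(v^\top\Sigma v)^{1/2}$ for all $v\in\mathbb R^p$.

**Assumption B.** $\|x\|_\infty\le K$ almost surely.

Constants $c,C>0$ depend only on $K$ and may change from line to line. In hypotheses, $C$ is sufficiently large. We fix $\gamma\in(0,1]$ and $\delta\in(0,1/2)$, and put

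$$q=\log(4p/\delta),\qquad \lambda_0=\frac{C\sigma}{\gamma}\sqrt{\frac qn}.$$

The whitened relevant variables are $a=\Sigma_{SS}^{-1/2}x_S$. Let $A$ be the matrix with rows $a_1,\dots,a_n$, and let $G=A^\top A/n$.

For a matrix $M$ with $M_{SS}$ invertible, define the *irrepresentable vector*

$$\iota(M)=M_{S^cS}M_{SS}^{-1}b .$$

Suppose that $G$ is invertible, and let $\Pi$ be the projection onto the range of $X_S$. By the optimality conditions, a vector $\widehat\theta$ with $\operatorname{sign}(\widehat\theta)=\operatorname{sign}(\beta)$ solves (1) if and only if

$$\widehat\theta_S=\beta_S+\widehat\Sigma_{SS}^{-1}\Big(\tfrac1nX_S^\top\xi-\lambda b\Big),\qquad \|\lambda\,\iota(\widehat\Sigma)+\omega\|_\infty\le\lambda, \tag{2}$$

where $\omega=X_{S^c}^\top(I-\Pi)\xi/n$. All solutions of (1) have the same fitted values. Hence a solution supported in $S$ is unique if $G$ is invertible and the optimality conditions on $S^c$ are strict.

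We use three standard facts; see Vershynin (2018) for Orlicz norms and nets.

**(F1)** $\|YY'\|_{\psi_1}\le\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$. Consequently $|\mathbb E\,\phi YY'|\le C\|\phi\|_{L^2}\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$. Under SG we also have $\big\|\|a\|_2^2\big\|_{L^2}\le Cs$.

**(F2)** (Bernstein's maximal inequality.) Let $d_1,\dots,d_n$ be martingale differences with conditional $\psi_1$ norm at most $L$. With probability at least $1-2e^{-t}$,
$$\max_k\Big|\sum_{i\le k}d_i\Big|\le CL(\sqrt{nt}+t).$$
The $L^q$ norm of this maximum is therefore at most $CL\sqrt{nq}$ for $2\le q\le n$. By a net argument, the tail bound extends to vectors in $\mathbb R^s$ and to symmetric $s\times s$ matrices, with $s+t$ in place of $t$, if the hypothesis holds in each unit direction.

**(F3)** (Talagrand's inequality; Bousquet, 2002.) Let $Y_i$ be i.i.d. centered vectors with $\|Y_i\|_2\le U$, $\mathbb E\|Y_i\|_2^2\le V$ and $\|\mathbb EY_iY_i^\top\|\le W$. With probability at least $1-e^{-t}$,
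$$\Big\|\frac1n\sum_iY_i\Big\|_2\le C\Big(\sqrt{V/n}+\sqrt{Wt/n}+Ut/n\Big).$$

## 3. Support Recovery and its Guarantee

We begin with a guarantee under the usual incoherence condition on the population covariance.

**Theorem 1.** *Assume SG or B, and $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty\le1-\gamma$. Let $\Lambda=1$ under SG and $\Lambda=\sqrt{\log(2/\delta)}$ under B. Fix $\lambda\ge\lambda_0$, and suppose that*

$$n\ge C\Big(\frac{sq}{\kappa\gamma^2}+\frac{\Lambda s^{3/2}}{\kappa\gamma}\Big).$$

*With probability at least $1-\delta$, problem (1) has a unique solution $\widehat\theta$, and*

$$\widehat\theta_{S^c}=0,\qquad \|\widehat\theta-\beta\|_\infty\le\tfrac32\lambda\|\Sigma_{SS}^{-1}\|_\infty .$$

**Remark 1:** The proof is in Appendix A. All signs are recovered once $\min_{j\in S}|\beta_j|$ exceeds the error bound. Compared with the Gaussian theory, the new feature is the term $s^{3/2}$, which dominates when $s\gg\log^2p$.

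The next theorem shows that this term cannot be removed.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. For all $s\ge C$, $p>s$ and $b\in\{\pm1\}^S$, there is a design with $\Sigma=I$, satisfying SG with $K\le C$, such that the following hold whenever $Cs\le n\le cs^{3/2}$, for every $\beta$ with support $S$ and signs $b$.*

- *With probability at least $1-1/s$, no $\lambda>C\sigma\sqrt{\log s/n}$ gives a solution of (1) with the signs of $\beta$.*
- *With probability at least $1/2-1/s$, no $\lambda>0$ does.*

*The design can be taken to be an equal mixture of two centered Gaussians. Alternatively, it can be taken to satisfy $\|x\|_\infty\le2$.*

**Remark 2:** The proof is in Section 5. The standard Gaussian design needs order $s\log(p-s)$ samples (Wainwright, 2009). Thus, for $p\ge2s$ and fixed $\kappa,\gamma,\delta$ and large enough $K$, the worst-case sample complexity under SG is $\Theta(s^{3/2}+s\log p)$.

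The obstruction belongs to the Lasso rather than to the statistical problem. Nonconvex penalties select correctly from $O(s\log p)$ sub-Gaussian samples (Loh & Wainwright, 2017). On our bounded design, noiseless basis pursuit also succeeds with $O(s\log p)$ samples (Candès & Plan, 2011), although the Lasso then fails for every positive $\lambda$.

To describe the range between the two terms, we introduce a covariance that discounts samples of high leverage.

**Definition 1.** Assume SG and $n\ge Cs$. The *leverage-weighted covariance* is the matrix $\widetilde\Sigma$ with $\frac12\Sigma_{SS}\preceq\widetilde\Sigma_{SS}\preceq\Sigma_{SS}$ that solves

$$\widetilde\Sigma=\mathbb E\,[w\,xx^\top],\qquad w=\Big(1+\tfrac1n\,x_S^\top\widetilde\Sigma_{SS}^{-1}x_S\Big)^{-1}. \tag{3}$$

Lemma 2 below shows that it exists and is unique.

**Theorem 3.** *Assume SG and $n\ge Csq/(\kappa\gamma^2)$.*

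*(a) Suppose that $\|\iota(\widetilde\Sigma)\|_\infty\le1-\gamma$. Fix $\lambda\ge\lambda_0$ with*
$$\min_{j\in S}|\beta_j|>\lambda\big(\|\widetilde\Sigma_{SS}^{-1}b\|_\infty+\kappa^{-1/2}\big).$$
*With probability at least $1-\delta$, problem (1) has a unique solution, and it has the signs of $\beta$.*

*(b) Suppose that $\|\iota(\widetilde\Sigma)\|_\infty\ge1+\gamma$. With probability at least $1-\delta$, no $\lambda\ge\lambda_0$ gives a solution with the signs of $\beta$. With probability at least $1/2-\delta$, no $\lambda>0$ does.*

**Remark 3:** The proof is in Appendix B. The sample size has the Gaussian order, and the non-Gaussian effect is carried entirely by the change from $\Sigma$ to $\widetilde\Sigma$. Section 4.3 gives conditions under which this change is harmless.

## 4. Analysis

We first bound the perturbation at a fixed vector. We then compare $\iota(\widehat\Sigma)$ with $\iota(\widetilde\Sigma)$, and $\iota(\widetilde\Sigma)$ with $\iota(\Sigma)$.

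### 4.1 Bounding $\|\Delta\|_\infty$ and the second-order term

When $G$ is invertible, put $\nu=G^{-1/2}A^\top\xi/n$. Otherwise let $\nu$ be a fresh $N(0,\sigma^2I/n)$ vector. In both cases the law of $\nu$ given $X$ is $N(0,\sigma^2I/n)$, so $\nu$ is independent of $X$.

For $\theta$ supported in $S$, use the variable $u=\Sigma_{SS}^{1/2}(\beta_S-\theta_S)$, and let $\psi(u)=\lambda\|\beta_S-\Sigma_{SS}^{-1/2}u\|_1$. The Lasso restricted to $S$ and its unsketched counterpart are

$$\widehat u=\arg\min_u\ \tfrac12u^\top Gu+u^\top G^{1/2}\nu+\psi(u),\qquad u_*=\arg\min_u\ \tfrac12\|u\|_2^2+u^\top\nu+\psi(u).$$

The vector $u_*$ is independent of $X$. For $j\le p$ define

$$E_j=\frac1n\sum_{i=1}^n\big(x_{ij}a_i-\mathbb E\,x_ja\big),\qquad \Delta_j=E_j^\top u_* .$$

Thus $\Delta$ is $\widehat\Sigma-\Sigma$ applied to the error of the unsketched solution. It plays the role of the vector $\Delta$ of Yang et al. (2015).

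**Lemma 1.** *Assume SG or B, $\lambda\ge\lambda_0$ and $n\ge Csq/\kappa$. With probability at least $1-\delta/2$, we have $G\succeq I/2$ and*

$$\|\Delta\|_\infty\le C\lambda\sqrt{\frac{sq}{\kappa n}},\qquad \max_{j\le p}|E_j^\top(\widehat u-u_*)|\le C\lambda\,\frac{\Lambda s^{3/2}+sq}{\kappa n}.$$

*Proof.* Each probabilistic estimate below is taken with total failure probability at most $\delta/20$.

We have $\|\nu\|_2\le C\sigma\sqrt{sq/n}\le\lambda\sqrt s$. Subgradients of $\psi$ have norm at most $\lambda\sqrt{s/\kappa}$, and $-(u_*+\nu)\in\partial\psi(u_*)$. Since $\kappa\le1$, both $\nu$ and $u_*$ have norm at most $r=2\lambda\sqrt{s/\kappa}$. We condition on $\nu$.

Monotonicity of $\partial\psi$ gives

$$\langle G\widehat u+G^{1/2}\nu-u_*-\nu,\ \widehat u-u_*\rangle\le0 .$$

If $G\succeq I/2$, this and the inequality $|\sqrt t-1|\le|t-1|$ yield

$$\|\widehat u-u_*\|_2\le2\|(G-I)u_*\|_2+2\|(G-I)\nu\|_2. \tag{4}$$

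Under SG, (F1) and (F2) give

$$\|\Delta\|_\infty\le Cr\sqrt{q/n},\qquad \max_j\|E_j\|_2+\|G-I\|\le C\sqrt{(s+q)/n}.$$

In particular $G\succeq I/2$. By (4) and Cauchy–Schwarz, $|E_j^\top(\widehat u-u_*)|\le Cr(s+q)/n$, which implies the claim.

Under B, we have $\|a\|_2^2\le K^2s/\kappa$, so the matrix Chernoff bound (Tropp, 2012) gives $G\succeq I/2$. We apply (F3) three times, using $n\ge sq/\kappa$ to absorb the term $Ut/n$.

- For $\Delta_j$, take $V,W\le Cr^2$ and $U\le Cr\sqrt{s/\kappa}$. This gives $\|\Delta\|_\infty\le Cr\sqrt{q/n}$.
- For $E_j$, take $V\le Cs$, $W\le C$ and $U\le C\sqrt{s/\kappa}$. This gives $\max_j\|E_j\|_2\le C\sqrt{(s+q)/n}$.
- For $(G-I)v$ with $v\in\{u_*,\nu\}$, take $V,W\le Cr^2s/\kappa$, $U\le Crs/\kappa$ and $t=C\Lambda^2$. This gives $\|(G-I)v\|_2\le Cr\Lambda\sqrt{s/(\kappa n)}$.

The claim follows from (4), Cauchy–Schwarz and $\Lambda^2\le q$. ∎

### 4.2 Bounding $\iota(\widehat\Sigma)-\iota(\widetilde\Sigma)$

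Write $\widetilde\Sigma_{SS}=\Sigma_{SS}^{1/2}P\,\Sigma_{SS}^{1/2}$ and $Q=P^{-1}$. Equation (3) is determined by its $SS$ block, which reads

$$Q^{-1}=\mathbb E[w_Q(a)\,aa^\top],\qquad w_Q(a)=(1+a^\top Qa/n)^{-1}. \tag{5}$$

**Lemma 2.** *Assume SG and $n\ge Cs$. Equation (5) has a unique solution with $I\preceq Q\preceq2I$. With $w=w_Q$, it satisfies $\|1-w\|_{L^2}+\|I-P\|\le Cs/n$.*

*Proof.* For $I\preceq Q\preceq2I$ we have $0\le1-w_Q\le2\|a\|_2^2/n$. By (F1),
$$(1-Cs/n)I\preceq\mathbb E[w_Qaa^\top]\preceq I.$$
So $Q\mapsto(\mathbb E[w_Qaa^\top])^{-1}$ maps this set of matrices into itself. Since $|w_Q-w_{Q'}|\le\|Q-Q'\|\,\|a\|_2^2/n$, the map has Lipschitz constant at most $Cs/n<1$. The contraction principle applies, and the two displayed estimates give the stated bounds. ∎

For $j\notin S$ define the weighted residual and the corresponding fixed-vector perturbation:

$$z_j=x_j-\widetilde\Sigma_{jS}\widetilde\Sigma_{SS}^{-1}x_S,\qquad \widetilde\Delta_j=\frac1n\sum_{i=1}^nw(a_i)\,z_{ij}\;x_{i,S}^\top\widetilde\Sigma_{SS}^{-1}b .$$

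By construction $\mathbb E[w\,z_ja]=0$. Hence $\widetilde\Delta_j$ is an average of i.i.d. centered variables.

**Theorem 4.** *Assume SG and $n\ge C(s+q)$. With probability at least $1-\delta$, we have $G\succeq I/2$ and*

$$\|\iota(\widehat\Sigma)-\iota(\widetilde\Sigma)-\widetilde\Delta\|_\infty\le C\sqrt{\frac{sq}{\kappa n}}\sqrt{\frac{s+q}n},\qquad \|\widetilde\Delta\|_\infty\le C\sqrt{\frac{sq}{\kappa n}},$$

$$\|\widehat\Sigma_{SS}^{-1}b-\widetilde\Sigma_{SS}^{-1}b\|_\infty\le\frac C\kappa\sqrt{\frac{sq}n}.$$

**Remark 4:** The proof is in Appendix C. For fixed $\kappa$ and $n\asymp sq$, the remainder in the first bound is $O(s^{-1/2}+q^{-1/2})$. So after recentering at $\widetilde\Sigma$, the fixed-vector term accounts for all of the leading fluctuation.

### 4.3 Bounding $\iota(\widetilde\Sigma)-\iota(\Sigma)$

Let $\mathcal V=\operatorname{Var}(x_S^\top\Sigma_{SS}^{-1}x_S)$. Under SG we always have $\mathcal V\le Cs^2$.

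**Theorem 5.** *Assume SG and $n\ge Cs$. Then*

$$\|\iota(\widetilde\Sigma)-\iota(\Sigma)\|_\infty\le\frac{C\sqrt{s\mathcal V}}{\sqrt\kappa\,n},\qquad \|\widetilde\Sigma_{SS}^{-1}b\|_\infty\le2\|\Sigma_{SS}^{-1}b\|_\infty+\frac{C\sqrt{s\mathcal V}}{\kappa n}.$$

*Proof.* Let $\bar w=\mathbb Ew\ge1/2$ and $d=\|w-\bar w\|_{L^2}$. By (F1), $\|P-\bar wI\|\le Cd$, and so $\|Q-I/\bar w\|\le Cd$. Since $t\mapsto1/(1+t)$ is 1-Lipschitz on $[0,\infty)$,

$$d\le\frac1n\sqrt{\operatorname{Var}(a^\top Qa)}\le\frac{2\sqrt{\mathcal V}+Csd}{n}.$$

Therefore $d\le4\sqrt{\mathcal V}/n$. The second claim now follows from $\widetilde\Sigma_{SS}^{-1}=\Sigma_{SS}^{-1/2}Q\Sigma_{SS}^{-1/2}$.

Let $z_j^0=x_j-\Sigma_{jS}\Sigma_{SS}^{-1}x_S$ and $u=\Sigma_{SS}^{-1/2}b$. Because $\mathbb E[z_j^0a]=0$,

$$\iota_j(\widetilde\Sigma)-\iota_j(\Sigma)=\mathbb E[w\,z_j^0\,a^\top Qu]=\mathbb E[(w-\bar w)\,z_j^0\,a^\top Qu]. \tag{6}$$

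By (F1), this is at most $Cd\|u\|_2\le Cd\sqrt{s/\kappa}$ in absolute value. ∎

By Theorems 3 and 5, the population irrepresentable condition decides sign recovery once $n\gtrsim s\log p+\sqrt{s\mathcal V}$. We discuss three classes of designs satisfying SG.

**Elliptical designs.** Here $\mathbb E[z_j^0\mid x_S]=0$, so (6) vanishes whatever the value of $\mathcal V$. The Gaussian order $s\log p$ suffices.

**Independent components.** Suppose that $x$ is a linear image of a vector $\zeta$ with independent, standardized, sub-Gaussian entries. Then $\|a\|_2^2$ is the quadratic form of a rank-$s$ projection evaluated at $\zeta$, so $\mathcal V=O(s)$. Again $s\log p$ suffices, although $z_j^0$ and $x_S$ may be dependent.

**Poincaré designs.** If $a$ satisfies a Poincaré inequality with constant $C_P$, then $\mathcal V\le4C_Ps$. The same conclusion holds when $C_P$ is bounded.

## 5. A Case Study: Two Subpopulations

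We prove Theorem 2 with a design whose rows come from two groups of different scale. One irrelevant variable, indexed by $0$, is positively correlated with $b^\top x_S$ in the first group and negatively correlated in the second.

**The design.** Let $\tau$ be a uniform random sign and $\rho=\sqrt{1+\tau/2}$. Independently, draw $\zeta\in\mathbb R^s$ and choose a function $\phi$ in one of two ways:

- $\zeta$ is standard Gaussian and $\phi(t)=t$; or
- $\zeta$ is uniform on $\{\pm1\}^s$ and $\phi(t)=\operatorname{sign}(t)$.

With $T=b^\top\zeta/\sqrt s$, set

$$x_S=\rho\,\zeta,\qquad x_0=\frac{\alpha\tau}{\rho}\,\phi(T),$$

where $\alpha>0$ makes $\mathbb Ex_0^2=1$. Since $\mathbb E\rho^{-2}=4/3$ and $1/2\le\mathbb E\phi(T)^2\le1$, we have $3/4\le\alpha^2\le3/2$. The remaining coordinates are independent copies of $\zeta_1$.

Now $\mathbb E\rho^2=1$ and $\mathbb E[x_0x_S]=\alpha\,\mathbb E[\tau]\,\mathbb E[\phi(T)\zeta]=0$, so $\Sigma=I$. Assumption SG holds with an absolute constant, by the triangle inequality. In the first case $x$ is a centered Gaussian vector given $\tau$. In the second case $\|x\|_\infty\le2$.

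**The weighted covariance.** The law of $a=x_S$ is invariant under signed permutations. By the uniqueness in Lemma 2, $Q=\vartheta I$ with $1\le\vartheta\le2$. Put $L=\vartheta\|\zeta\|_2^2/n$, so that $w=1/(1+\rho^2L)$. Averaging over $\tau$ first,

$$\iota_0(\widetilde\Sigma)=\vartheta\alpha\sqrt s\;\mathbb E[\tau w\,T\phi(T)]=-\vartheta\alpha\sqrt s\;\mathbb E\left[\frac{L\;T\phi(T)}{2(1+L/2)(1+3L/2)}\right].$$

The last integrand is nonnegative. Consider the event that $|T|\ge1/2$ and $s/2\le\|\zeta\|_2^2\le2s$. By the Paley–Zygmund and Chebyshev inequalities, it has probability at least $3/16-8/s$. On it, $T\phi(T)\ge1/4$, and $s/(2n)\le L\le1$ when $n\ge4s$. Hence, for an absolute constant $c_1>0$,

$$|\iota_0(\widetilde\Sigma)|\ge c_1\,s^{3/2}/n. \tag{7}$$

**Failure of the Lasso.** Apply Theorem 4 to the coordinates $S\cup\{0\}$ with $\delta=1/(2s)$. It gives
$$|\iota_0(\widehat\Sigma)-\iota_0(\widetilde\Sigma)|\le C\sqrt{s\log s/n}.$$
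For $n\le s^{3/2}$ and large $s$, this is at most half of the right side of (7). So $|\iota_0(\widehat\Sigma)|\ge2$ when $n\le cs^{3/2}$ with $c=\min(1,c_1/4)$.

By (2), sign recovery then requires both $\lambda\le|\omega_0|$ and $\omega_0\,\iota_0(\widehat\Sigma)<0$. Given $X$, the variable $\omega_0$ is centered Gaussian with variance at most $\sigma^2\widehat\Sigma_{00}/n$. The second requirement therefore has conditional probability at most $1/2$. Bounding $\widehat\Sigma_{00}$ by (F2), we also have $|\omega_0|\le C\sigma\sqrt{\log s/n}$ with probability at least $1-1/(2s)$. This proves Theorem 2. ∎

**Remark 5:** The population condition is not necessary either. Given $n$ with $Csq\le n\le cs^{3/2}$, replace $x_0$ by
$$\big(x_0-\iota_0(\widetilde\Sigma)\,b^\top x_S/s\big)/\sqrt2.$$
This variable has variance at most 1 by Theorem 5. The change preserves SG and does not affect $w$. The new design has $\iota(\widetilde\Sigma)=0$ and $\|\iota(\Sigma)\|_\infty\ge2$. By Theorem 3(a), the Lasso recovers the signs of sufficiently large coefficients, although the population irrepresentable condition fails.

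## 6. Conclusions

We have shown that Lasso support recovery under sub-Gaussian designs has worst-case sample complexity $\Theta(s^{3/2}+s\log p)$. The term $s^{3/2}$ is also the correct one for bounded designs. Once $n\gtrsim s\log p$, the outcome for a given sub-Gaussian design is decided by its leverage-weighted covariance. We have assumed Gaussian noise and have not optimized constants. The criterion of Theorem 3 concerns exact sign recovery under SG, and we do not claim it for designs that are merely bounded.

## A. Proof of Theorem 1

Work on the event of Lemma 1. Let $\widehat\theta$ be the restricted solution corresponding to $\widehat u$, and let $h=\beta-\widehat\theta$. Then

$$\tfrac1nX^\top(y-X\widehat\theta)=\Sigma h+e,\qquad e_j=\Delta_j+E_j^\top(\widehat u-u_*)+\tfrac1n(X^\top\xi)_j .$$

With probability at least $1-\delta/2$, we have $\max_j\widehat\Sigma_{jj}\le C$ and $\|X^\top\xi\|_\infty/n\le C\sigma\sqrt{q/n}$. Together with Lemma 1 and the hypotheses on $n$ and $\lambda$, this gives $\|e\|_\infty\le\gamma\lambda/2$.

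Optimality on $S$ gives $\Sigma_{SS}h_S+e_S=\lambda v$ for some $v\in\partial\|\widehat\theta_S\|_1$. Therefore $h_S=\Sigma_{SS}^{-1}(\lambda v-e_S)$, which proves the $\ell_\infty$ bound. On $S^c$,

$$\|\Sigma_{S^cS}h_S+e_{S^c}\|_\infty\le(1-\gamma)\Big(\lambda+\frac{\gamma\lambda}2\Big)+\frac{\gamma\lambda}2=\Big(1-\frac{\gamma^2}2\Big)\lambda<\lambda .$$

Hence $\widehat\theta$ is the unique solution of (1). ∎

## B. Proof of Theorem 3

Apply Theorem 4 with $\delta/2$. By the hypothesis on $n$, it gives $G\succeq I/2$ and

$$\|\iota(\widehat\Sigma)-\iota(\widetilde\Sigma)\|_\infty\le\frac\gamma2,\qquad \|\widehat\Sigma_{SS}^{-1}b-\widetilde\Sigma_{SS}^{-1}b\|_\infty\le\frac1{2\sqrt\kappa}.$$

By (F2), $\max_j\widehat\Sigma_{jj}\le C$ except with probability $\delta/4$. Fix an $X$ with all these properties.

The coordinates of $\omega$ are centered Gaussians with variance at most $C\sigma^2/n$. Those of $\widehat\Sigma_{SS}^{-1}X_S^\top\xi/n$ are centered Gaussians with variance at most $2\sigma^2/(\kappa n)$. So, except with probability $\delta/4$,

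$$\|\omega\|_\infty\le\frac{\gamma\lambda_0}4,\qquad \Big\|\tfrac1n\widehat\Sigma_{SS}^{-1}X_S^\top\xi\Big\|_\infty\le\frac{\lambda_0}{2\sqrt\kappa}.$$

In case (a), the vector $\widehat\theta_S$ defined by (2) has signs $b$, and $\|\lambda\iota(\widehat\Sigma)+\omega\|_\infty\le(1-\gamma/4)\lambda$. Extended by zero, it is the unique solution.

In case (b), some $j$, determined by $X$, has $|\iota_j(\widehat\Sigma)|\ge1+\gamma/2$. Then (2) fails for all $\lambda\ge\lambda_0$. It also fails for all $\lambda>0$ whenever $\omega_j\iota_j(\widehat\Sigma)\ge0$, and this has conditional probability at least $1/2$. ∎

## C. Proof of Theorem 4

Put $\eta=\sqrt{(s+q)/n}$, which by hypothesis is smaller than any constant we need. Put $u=\Sigma_{SS}^{-1/2}b$, so that $\|u\|_2\le\sqrt{s/\kappa}$.

We have $z_j=x_j-a^\top Q\,\mathbb E[w\,ax_j]$ and $\|\mathbb E[w\,ax_j]\|_2\le1$. Hence $\|z_j\|_{\psi_2}\le3K$. Moreover,

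$$\iota_j(\widehat\Sigma)-\iota_j(\widetilde\Sigma)=u^\top G^{-1}\frac1n\sum_ia_iz_{ij},\qquad \widetilde\Delta_j=\frac1n\sum_iw(a_i)(u^\top Qa_i)\,z_{ij}. \tag{8}$$

Below, $\mathbb E'$ and $L^2$ refer to a fresh copy of $x$, with the sample held fixed. We apply (F2) $O(p)$ times with $t=Cq$, so that these applications fail with total probability at most $\delta/2$. The bound on $\|\widetilde\Delta\|_\infty$ follows directly from (8), (F1) and (F2).

**Step 1: interpolation.** For $0\le k\le n$ define

$$H_k=\frac1n\sum_{i\le k}a_ia_i^\top+\Big(1-\frac kn\Big)P,\qquad g_k^{(j)}=\frac1n\sum_{i\le k}a_iz_{ij}.$$

Thus $H_0=P$ and $H_n=G$. By Lemma 2 and (F1),
$$\|I-P\|\le Cs/n,\qquad \|\mathbb E\,az_j\|_2=\|\mathbb E(1-w)az_j\|_2\le Cs/n.$$
So by (F2), we may work on the event $\mathcal E$ that for all $k$,

$$\|H_k-P\|\le C\eta,\qquad\max_j\|g_k^{(j)}\|_2\le C\eta. \tag{9}$$

On $\mathcal E$ we have $G\succeq I/2$.

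Let $\chi_k$ be the indicator that (9) holds at time $k-1$. When $\chi_k=1$, define

$$R_k=(H_{k-1}-P/n)^{-1},\qquad w_k(a)=(1+a^\top R_ka/n)^{-1}.$$

Terms multiplied by $\chi_k=0$ are read as zero. All these objects depend only on the first $k-1$ samples. Since $I/2\preceq P\preceq I$, on $\{\chi_k=1\}$ we have

$$0\prec R_k\preceq4I,\qquad\|R_k-H_{k-1}^{-1}\|\le\frac Cn,\qquad\sup_a|w_k(a)-w(a)|\le\|R_k-Q\|\le C\eta. \tag{10}$$

For the supremum, use $|w_k-w|=w_kw\,|a^\top(R_k-Q)a|/n$ and $w\|a\|_2^2\le n$.

**Step 2: the weights are close in $L^2$.** Let $\epsilon=\max_k\chi_k\|w_k-w\|_{L^2}$. We show that $\epsilon$ is much smaller than the uniform bound in (10).

The Sherman–Morrison formula and the resolvent identity give

$$H_k^{-1}=R_k-\tfrac1nw_k(a_k)R_ka_ka_k^\top R_k,\qquad H_{k-1}^{-1}=R_k-\tfrac1nH_{k-1}^{-1}PR_k .$$

Subtract, and use (10) and $P=\mathbb E'[w\,aa^\top]$. In spectral norm,

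$$H_k^{-1}-H_{k-1}^{-1}=-\tfrac1nR_k\big(w_k(a_k)a_ka_k^\top-\mathbb E'[w\,aa^\top]\big)R_k+O(n^{-2}).$$

Define the matrix martingale

$$N_k=-\frac1n\sum_{i\le k}\chi_iR_i\big(w_i(a_i)a_ia_i^\top-\mathbb E'[w_i\,aa^\top]\big)R_i .$$

By (F1), $\chi_i\|\mathbb E'[(w_i-w)aa^\top]\|\le C\epsilon$. Summing the increments, on $\mathcal E$ we obtain

$$\|H_k^{-1}-Q-N_k\|\le C(\epsilon+1/n)\quad\text{for all }k. \tag{11}$$

Let $Y=\big\|\max_k|a^\top N_ka|\big\|_{L^2}$. We combine $|w_k-w|\le|a^\top(R_k-Q)a|/n$ with (10), (11) and (F1). On $\mathcal E$ this gives

$$\epsilon\le\frac Yn+\frac{Cs}n\Big(\epsilon+\frac1n\Big),\qquad\text{and hence}\qquad\epsilon\le\frac{2Y+1}n .$$

For fixed $v,v'$, the increments of $v^\top N_kv'$ have conditional $\psi_1$ norm at most $C\|v\|_2\|v'\|_2/n$. So for fixed $a$, (F2) bounds the $L^q$ norm of $\max_k|a^\top N_ka|$ over the sample by $C\|a\|_2^2\sqrt{q/n}$. Since $q\ge2$, Minkowski's integral inequality gives
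$$(\mathbb EY^q)^{1/q}\le Cs\sqrt{q/n}.$$
By Markov's inequality, $Y\le Cs\sqrt{q/n}$ except with probability $e^{-q}\le\delta/2$. Therefore

$$\epsilon+\frac1n\le C\eta\sqrt{\frac qn}. \tag{12}$$

Now let $v$ be any of the $s$ columns of $\Sigma_{SS}^{-1/2}$, so that $\|v\|_2\le\kappa^{-1/2}$. Applying (F2) to $v^\top N_nu$ and using (11) and (12),
$$|v^\top(G^{-1}-Q)u|\le C\|v\|_2\|u\|_2\sqrt{q/n}.$$
This is the last claim of the theorem.

**Step 3: the regression coefficient.** Fix $j$ and drop it from the notation, so that $z_k$ now denotes the residual of the $k$th sample. Let $m_k=H_k^{-1}g_k$ and $c_k=R_kg_{k-1}$. Then $m_0=0$, and $u^\top m_n$ is the first quantity in (8). The vector $c_k$ depends only on the first $k-1$ samples, and $\|c_k\|_2\le C\eta$ when $\chi_k=1$.

Using $H_k^{-1}a_k=w_k(a_k)R_ka_k$, we have the exact identities

$$m_k=c_k+\tfrac1nw_k(a_k)R_ka_k\,(z_k-a_k^\top c_k),\qquad m_{k-1}=c_k-\tfrac1nH_{k-1}^{-1}Pc_k. \tag{13}$$

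Define

$$f_k(a,z)=w_k(a)\,(u^\top R_ka)\,(z-a^\top c_k),\qquad f(a,z)=w(a)\,(u^\top Qa)\,z .$$

Because $\mathbb E'[w\,az]=0$ and $\mathbb E'[w\,aa^\top]=P$, we have $\mathbb E'f=0$ and

$$\mathbb E'f_k=-u^\top R_kPc_k+\mathbb E'\big[(w_k-w)(u^\top R_ka)(z-a^\top c_k)\big].$$

By (F1), the last term is at most $C\epsilon\|u\|_2$ in absolute value. Subtract the identities in (13), use (10), and sum over $k$. On $\mathcal E$,

$$\Big|u^\top m_n-\frac1n\sum_k\big(f_k(a_k,z_k)-\mathbb E'f_k\big)\Big|\le C\|u\|_2\Big(\epsilon+\frac1n\Big). \tag{14}$$

It remains to replace $f_k$ by $f$. Change the three factors of $f_k$ one at a time, using (10), $\|c_k\|_2\le C\eta$ and (F1). This shows that $\chi_k(f_k-f)$ has conditional $\psi_1$ norm at most $C\eta\|u\|_2$. By (F2),

$$\Big|\frac1n\sum_k\chi_k\big((f_k-f)(a_k,z_k)-\mathbb E'(f_k-f)\big)\Big|\le C\|u\|_2\,\eta\sqrt{\frac qn}. \tag{15}$$

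On $\mathcal E$ every $\chi_k$ equals 1. Combining (8), (12), (14) and (15), for all $j\notin S$,

$$\big|\iota_j(\widehat\Sigma)-\iota_j(\widetilde\Sigma)-\widetilde\Delta_j\big|\le C\sqrt{\frac s\kappa}\;\eta\sqrt{\frac qn}.$$

This is the first claim of the theorem. ∎
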